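# A Bit Stream Neuron with Constant Threshold Can Need Doubly Exponentially Long Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample size bounds of Shawe-Taylor and Zhao for Bit Stream Neural Networks treat the output probability as an exact real number. We ask how long the streams must be when that probability is read by a majority vote over output bits. For all large $n$ and $1/n\le\epsilon\le 2^{-11}$, we construct a distribution of labelled boolean inputs that a single $n$-input neuron with constant threshold classifies perfectly in exact arithmetic, but on which every such neuron needs streams of length $2^{(1/\epsilon)^{\Omega(n)}}$ to reach error $\epsilon$. The length is thus doubly exponential even for constant error. At $\epsilon=1/n$ it is $2^{2^{\Omega(n\log n)}}$, which is optimal apart from the constant in the top exponent. For arbitrary circuits with $\ell$ parameter streams and at most $\ell^3$ inputs taking values in $\{0,\frac12,1\}$, the worst case length $T$ for any fixed error below $1/32$ satisfies $\log_2\log_2T=\ell\log_2\ell+O(\ell)$.

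## 1 Introduction

Stochastic computing represents a number by the probability of a 1 in a stream of random bits [7]. Shawe-Taylor and Zhao [13] showed that boolean circuits operating on such streams can be learned from few examples. For a neuron with $n$ inputs their Corollary 9 gives error $\epsilon$ from $O(\epsilon^{-1}n\log(n/\epsilon))$ examples, at fixed confidence. Their analysis compares the exact output probability with $1/2$. They note that in hardware the number of bits to be collected depends on the distance from $1/2$, and they leave that distance unbounded. A natural improvement would supply a stream length to go with the sample size, allowing the learner to choose the weights so as to keep the streams short.

We show that any such length must be doubly exponential. This holds for one neuron with constant threshold, on boolean inputs, even when a small constant error is allowed. In addition one weight must have exponentially many significant bits, so that floating point simulation does not avoid the difficulty. For general circuits we determine the top exponent of the worst case length, including its leading constant. The lower bounds concern worst case distributions and a learner that keeps the given architecture. In particular, the bound for a neuron does not cover replacing it by a larger network or by a neuron with a random threshold.

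The closest earlier results concern threshold gates. On boolean inputs these never need more than $O(n\log n)$ bits per weight, and Håstad [9] and Alon and Vu [2] proved matching lower bounds. Much smaller weights suffice for approximation under the uniform distribution [5]. The same bounds apply to the decisions of a single sigmoidal unit. Doubly exponentially small quantities are familiar for unrestricted polynomial systems [10, Example 13] and for point configurations [8]. Exact training of networks with hidden units can encode such systems [1], and differences between real and finite precision learning are studied in [6]. We know of no earlier lower bound on the stream length of a bit stream neuron that holds for every choice of weights. The obstacle is that its output is monotone in each weight, while a boolean example can do no more than select a subset of the weights.

Several standard ideas enter the proof. We check many constraints at once by random subset sums, as in probabilistically checkable proofs [3]. We replace equations by strict inequalities with a tolerance that is itself forced to be small, as in [11]. We also use a quantitative form of the Schwartz–Zippel argument [12].

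## 2 Definitions and Basic Results

Consider a boolean circuit with $n$ input connections and $\ell$ parameter connections, carrying independent Bernoulli streams of probabilities $x\in[0,1]^n$ and $w\in[0,1]^\ell$. Its output is a Bernoulli stream whose probability $g(x,w)$ is the multilinear extension of the circuit's boolean function [13, Proposition 2].

**Definition 1** *A task is a finitely supported distribution of examples $(x,b)$ with labels $b\in\{0,1\}$. The margin of $w$ on $(x,b)$ is $(2b-1)(g(x,w)-\frac12)$. The parameters $w$ realise the task if every example has positive margin. For odd $T$, the error at length $T$ is the probability that, on a random example, the majority of $T$ output bits differs from the label.*

**Proposition 2** *On an example with margin at least $\gamma>0$, the majority of $T$ bits is wrong with probability at most $e^{-2\gamma^2T}$. On an example with margin at most $1/(4T)$, it is wrong with probability at least $1/4$.*

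**Proof**: The first statement is Hoeffding's inequality. For the second, the error probability decreases with the margin and equals $1/2$ at margin zero. Two streams of $T$ bits whose probabilities differ by $1/(4T)$ can be coupled to agree with probability at least $3/4$. ∎

The upper bound against which our examples should be measured follows from a known result.

**Proposition 3** *[10, Theorem 1] Let a subset of $\mathbb R^N$, $N\ge2$, be defined by $M$ weak polynomial inequalities. Suppose that these polynomials and a further polynomial $f$ have degree at most an even number $d$ and integer coefficients of absolute value at most $A$, where $A\ge2N+2M$. If the minimum of $f$ on a compact connected component of the set is nonzero, then its absolute value is at least*
$$(2^{4-N/2}Ad^N)^{-N2^Nd^N}.$$

**Corollary 4** *If a circuit with $\ell\ge1$ parameters realises a task on $\{0,\frac12,1\}^n$, then for each $0<\epsilon<1$ some choice of parameters has error at most $\epsilon$ at a length*
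$$T\le 2^{\,n\,\ell!\,2^{O(\ell)}}\log(2/\epsilon).$$

**Proof**: There are at most $3^n$ examples. For each, $p_x(w)=2^n(2b-1)(2g(x,w)-1)$ is multilinear with integer coefficients of absolute value at most $2^{n+\ell}$. On the compact set of $(w,z)\in[0,1]^{\ell+1}$ satisfying $z\le p_x(w)$ for all examples, the maximum of $z$ is positive. Apply Proposition 3 to $f=-z$, with $N=\ell+1$, $d\le\ell+1$ and $A=2^{O(n+\ell)}$. Since $\ell^\ell\le e^\ell\ell!$, some $w$ has all margins at least $2^{-n\,\ell!\,2^{O(\ell)}}$. Now use Proposition 2. ∎

We will repeatedly use the following *pairing principle*. If a set contains more than half of the points of a discrete cube, then for each coordinate it contains two points that differ only in that coordinate.

## 3 Tests for Bit Stream Neurons

In this section we describe the neuron and three devices for controlling its weights.

**Definition 5** *A neuron has $n$ input lines, with weights $w(i)\in[-1,1]$, and a constant integer threshold $\theta$. Independently for each line, let $Z_i$ equal the sign of $w(i)$ with probability $|w(i)|$, and $0$ otherwise. A boolean input is identified with the set $S$ of lines carrying a 1. The output probability is*
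$$g(S)=\Pr(Z_S\ge\theta),\qquad Z_S=\sum_{i\in S}Z_i.$$

This is the AND-SBSN of [13, Definition 3] with its threshold distribution concentrated on one value. Once the signs and the threshold are fixed, it is a circuit with $\ell=n$. We write $+$ for the disjoint union of sets of lines, and put $q(i)=|w(i)|(1-|w(i)|)$.

For the rest of the section let $\theta=1$ and $|w(i)|<1$. The variable $Z_i$ is stochastically increasing in $w(i)$, and changing the weight by $\Delta$ changes its law by at most $\Delta$ in total variation. An absent line acts as a line of weight zero. For $i\notin S$,
$$g(S+i)-g(S)=\begin{cases}w(i)\Pr(Z_S=0)&\text{if }w(i)\ge0,\\ w(i)\Pr(Z_S=1)&\text{if }w(i)\le0.\end{cases}\tag{1}$$
If a line $h\notin S$ has weight $1/2$ then, with $\operatorname{sgn}0=0$,
$$2g(S+h)-1=\mathbb E\operatorname{sgn}Z_S=\sum_{i\in S}w(i)+O\Big(\big(\textstyle\sum_{i\in S}|w(i)|\big)^2\Big).\tag{2}$$
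We also have
$$\tfrac14\le g(S)\le\tfrac12\quad\Longrightarrow\quad\Pr(Z_S=0)\ge\frac1{4n}.\tag{3}$$
Indeed, some positive value and some nonpositive value of $Z_S$ each have probability at least $1/(4n)$. The law of $Z_S$ is a convolution of log-concave sequences and hence unimodal, which gives (3).

**Definition 6** *A test is a random list of at most four labelled inputs, written $S\mapsto b$. Given a neuron and a number $\gamma\ge0$, an outcome of the test is good if the margin exceeds $\gamma$ on every listed input. The neuron passes the test if the outcome is good with probability greater than $1/2$.*

Our labels will come from *target* weights $w^*$, while $w$ denotes the weights of an arbitrary neuron. The tests share a line $h$, and for the moment $w^*(h)=1/2$. The first device forces a sequence of weights to grow geometrically.

**Definition 7** *A ladder of height $L$ and scale $\omega>0$ has lines $v_0,\dots,v_J$, where $J=8L+8$, and five auxiliary lines $f,f',f_0,f_1,f_2$. Its rungs are $a_i=v_{8i}$ for $1\le i\le L$. The target weights are $w^*(v_j)=F_j\omega$, where $F_0=1$, $F_1=2$, $F_2=4$ and $F_{j+1}=F_j+F_{j-1}$ for $j\ge2$. It has the following six tests.*

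1. *$\{v_J\}\mapsto0$.*
2. *$\{h,f,v_1\}\mapsto1$ and $\{h,f,v_0\}\mapsto0$, where $w^*(f)=-3\omega/2$.*
3. *$\{h,f',v_2\}\mapsto1$ and $\{h,f',v_0,v_1\}\mapsto0$, where $w^*(f')=-7\omega/2$.*
4. *There is one test for each $c\in\{0,1,2\}$. For every $j\equiv c\pmod 3$ with $2\le j<J$, an independent fair coin chooses $\{v_{j+1}\}$ or $\{v_j,v_{j-1}\}$. Let $S$ consist of $h$, $f_c$ and the chosen lines. The test is $S\mapsto0$ and $S+v_0\mapsto1$. Here $w^*(f_c)=-\omega/2-\sum_jF_{j+1}\omega$, summed over the same $j$.*

For fixed $L$ and small $\omega$, equation (2) shows that the target has positive margin on all these inputs. Since $F_{j+2}\ge2F_j$, we have $w^*(a_{i+1})\ge16\,w^*(a_i)$.

**Lemma 8** *If a neuron passes the tests of a ladder, then $0<w(a_i)\le1/16$ for all $i$, and $q(a_{i+1})\ge4w(a_i)$ for $i<L$. In particular, both $w$ and $q$ grow by a factor of at least 4 from each rung to the next.*

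**Proof**: Put $u_j=-\ln(1-w(v_j))$. By monotonicity, item 4 gives $u_0>0$ and item 2 gives $u_1>u_0$. The sum $Z_{v_0}+Z_{v_1}$ stochastically dominates a single line of weight $1-e^{-u_0-u_1}$, so item 3 gives $u_2>u_0+u_1$.

Suppose that $u_0<\dots<u_j$, where $2\le j<J$. The pairing principle applied to item 4 gives a set $R$ with
$$g(R+v_{j+1}+v_0)>\tfrac12>g(R+v_j+v_{j-1}).$$
We claim that $u_{j+1}>u_j+u_{j-1}-u_0$. Otherwise raise $w(v_{j+1})$ until equality holds, which preserves the displayed inequalities. The sums $Z_{v_{j+1}}+Z_{v_0}$ and $Z_{v_j}+Z_{v_{j-1}}$ are now equally likely to be 0. By convexity of $e^{-u}$,
$$(1-e^{-u_{j+1}})(1-e^{-u_0})\le(1-e^{-u_j})(1-e^{-u_{j-1}}),$$
so the second sum is at least as likely to be 2. It therefore dominates the first, a contradiction.

The claim gives $u_{j+1}>u_j$, and the induction continues. For $j\ge3$ it gives $u_{j+1}>u_j+u_0$, and hence $u_{j+2}>2u_j$ whenever $j+2\le J$. By item 1 all the weights $w(v_j)$ lie in $(0,\frac12)$, so that $u_j/4\le q(v_j)\le w(v_j)\le u_j$. Thus $q(v_{8i+8})\ge4w(v_{8i})$ for $1\le i\le L$. Since $q\le1/4$, the bound $1/16$ follows too. ∎

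The second device bounds every weight in a set.

**Definition 9** *Let $Q$ be a set of lines and $a\notin Q$ a rung, with $\sum_{i\in Q}|w^*(i)|\le w^*(a)/8$. Introduce lines $r,s$ with $w^*(r)=w^*(a)/4$ and $w^*(s)=-w^*(a)/2$. There are two bounding tests for $(Q,a)$. The first is $\{h,a,s\}\mapsto1$. The second draws a uniformly random subset $R\subseteq Q$ and lists*
$$R+h+s\mapsto0,\quad R+h+s+a\mapsto1,\quad R+h+r\mapsto1,\quad R+h+r+s\mapsto0.$$

Again (2) shows that the target has positive margins when the scale of the ladder is small.

**Lemma 10** *If a neuron with $w(h)<1/2$ and $w(a)>0$ passes these tests, then $|w(i)|\le2w(a)$ for every $i\in Q$.*

**Proof**: Under the two hypotheses on the weights,
$$g(\{h,a,s\})>\tfrac12\quad\Longrightarrow\quad w(s)>-2w(a),\tag{4}$$
because $g(\{h,a,s\})\le\frac12(1-|w(s)|)+w(a)$ when $w(s)<0$. Choose $R$ such that $R$ and $R+i$ are both good. Comparing $R+i+h+s$ with $R+a+h+s$ gives $w(i)<w(a)$. Comparing $R+i+h+r$ with $R+s+h+r$ gives $w(i)>w(s)$. ∎

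The third device is a set of lines that responds only to the extreme values of a symmetric sum. We call it a *filter*.

**Lemma 11** *For every $K\ge1$ there are $\delta>0$ and weights for a set $G$ of $2K+2$ lines with the following properties. The sum $Z_G$ takes each integer value in $[-K-1,K+1]$ with positive probability. For every symmetric integer variable $Y$ that is independent of $Z_G$ and satisfies $|Y|\le K$,*
$$\mathbb E\operatorname{sgn}(Z_G+Y)=-2\delta\Pr(Y=K).$$

**Proof**: Choose distinct $p_1,\dots,p_{K+1}\in(0,\frac12)$ and put
$$P(z)=\prod_{i=1}^{K+1}(1-p_i+p_iz)(1-p_i+p_iz^{-1})+\delta\,(z^K-z^{K+1}-z^{-K}+z^{-K-1}).$$
For $\delta=0$, and hence for small $\delta>0$, the polynomial $z^{K+1}P(z)$ has degree $2K+2$ and distinct negative roots. As $P(1)=1$, it factors as $\prod_j(1-r_j+r_jz)$ with $0<r_j<1$. Use the weight $r_j$ for $K+1$ of the factors and the weight $-(1-r_j)$ for the others. Then $P$ is the generating function of $Z_G$, and the first property is clear.

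The symmetric part of $P$ contributes nothing to $\mathbb E\operatorname{sgn}(Z_G+Y)$. The remaining part contributes
$$2\delta\,\mathbb E\big[\operatorname{sgn}(K+Y)-\operatorname{sgn}(K+1+Y)\big]=-2\delta\Pr(Y=-K)=-2\delta\Pr(Y=K).\qquad∎$$

## 4 Stream Lengths for a Single Neuron

Two lines of opposite weights contribute a variable $X(q)$ that equals $+1$ and $-1$ with probability $q$ each, and $0$ otherwise. Given $h$, a filter and $K$ such pairs, the neuron has output probability $\frac12-\delta q_1\cdots q_K$. Examples can therefore impose linear equations on the *logarithms* of the $q_i$, and we choose equations that make one logarithm exponentially large. The work lies in showing that every neuron of small error must operate in this way.

**Theorem 12** *Let $m$ exceed a suitable absolute constant, let $k\ge2$ be a power of two dividing $m$, and let $n=200m$. There is a task on $\{0,1\}^n$, realised by a neuron with threshold 1, with the following property. Suppose that $\gamma\ge0$ and that a neuron, with any weights and any constant threshold, satisfies*
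$$\Pr(\text{margin}\le\gamma)<\frac1{128k}.$$
*Then $\gamma<e^{-k^m}$, and one of its weights lies strictly between $\frac12-e^{-k^m}$ and $\frac12$.*

**Proof**: We first construct the task and then analyse a neuron satisfying the hypothesis.

*The lines.* Put $K=2m+1$ and $L=4K$. Take the line $h$, a line $h'$ of target weight $3/4$, and a filter $G$ whose target weights are given by Lemma 11. Take two ladders of height $L$. The first has rungs $a_i$ and scale $\omega$. The second has rungs $a_i'$ and a scale $\omega'$ fixed below. We will let $\omega$ tend to zero with $m$, $k$ and the filter fixed. Write $t=a_1'$, and add a line $\bar t$ with $w^*(\bar t)=-w^*(t)/2$.

A *pair* $p=(i,i')$ consists of two lines with $0<w^*(i)<\frac12$ and $w^*(i')=-w^*(i)$. We put $q(p)=q(i)$, and write $q^*(p)$ for its target value. All pairs are disjoint, and their lines are new unless stated otherwise. There are two kinds.

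- There are $2K$ *probe pairs*, whose first lines are $a_{K+3},\dots,a_{3K+2}$.
- There are $K$ *cells*, each containing three *data pairs* $p^+,p^0,p^-$. The *value* of a cell is $\ln(q(p^+)/q(p^-))$. We use the names $y_1,\dots,y_{m+1},z_1,\dots,z_m$ both for the cells and for their values.

Let $H$ be the $m\times m$ block diagonal matrix whose blocks are $k\times k$ Sylvester–Hadamard matrices. Each row has $k$ nonzero entries, all $\pm1$, and $H^2=kI$. With $y=(y_1,\dots,y_m)$, consider the equations
$$z_i-(Hy)_i=0,\qquad y_{i+1}-(Hz)_i=0\qquad(1\le i\le m).\tag{5}$$
Divide them into $2k$ classes according to their type and the residue of $i$ modulo $k$. The equations in one class involve disjoint sets of cells.

In the cell $y_1$, the first lines of $p^+$ and $p^-$ are $a_K$ and $a_1$. This fixes its target value $y_1^*$, which has a finite limit as $\omega\to0$. The values $y_i^*=k^{i-1}y_1^*$ and $z^*=Hy^*$ satisfy (5). In each other cell, with target value $v$, put $q^*(p^\pm)=\omega^2e^{\pm v/2}$. In every cell put $q^*(p^0)=\sqrt{q^*(p^+)q^*(p^-)}$. For small $\omega$ these values determine the target weights of the data pairs.

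Let $\Pi$ be the product of $q^*(p^0)$ over the cells, and let $\pi>0$ be the target probability that $Z_h+Z_G=0$. Choose $\omega'$ so that
$$\pi\big(w^*(a_L')+\tfrac12w^*(a_{L-1}')\big)=\delta\Pi.$$
Then $\omega'\to0$ as $\omega\to0$. We have used at most $74K+37\le n$ lines. The others always carry 0.

*The task.* Besides the twelve ladder tests we use the following.

1. The test $\emptyset\mapsto0$, $\{h'\}\mapsto1$, $\{h\}\mapsto0$.
2. The test $\{h,t\}\mapsto1$, $\{h,t,\bar t\}\mapsto1$.
3. The bounding tests for the lines of the data pairs with the rung $a_{K+2}$, and those for the lines of all pairs with the rung $a_{3K+4}$.
4. The *balance test*. Let $S$ consist of $h$ and a uniformly random subfamily of all the pairs. List $S+t\mapsto1$ and $S+\bar t\mapsto0$.
5. The *probe test*. Let $S$ consist of $h$, $G$ and a uniformly random set of $K-1$ probe pairs. List $S+t\mapsto1$ and $S+\bar t\mapsto0$.
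6. A *product test* for each class of (5). Add the equations of the class with independent uniformly random signs. From each cell take $p^+$, $p^0$ or $p^-$ according as its coefficient in the sum is $1$, $0$ or $-1$. Let $S$ consist of $h$, $G$ and these $K$ pairs. List $S+a_L'\mapsto0$ and $S+a_L'+a_{L-1}'\mapsto1$.

There are $2k+20\le12k$ tests. The task chooses a test uniformly, runs it, and chooses one of the listed examples uniformly.

*The target realises the task.* Take $\omega$ small. The ladder tests and item 2 are covered by (2). In item 3 the total absolute target weights are at most $7w^*(a_K)$ and $3w^*(a_{3K+2})$ respectively, so the condition of Definition 9 holds.

In items 4 and 5 the target has $g(S)=1/2$ exactly, by symmetry and Lemma 11. As $Z_S$ takes both values 0 and 1 with positive probability, (1) gives the stated labels.

In item 6 the product of the chosen $q^*(p)$ is $\Pi$, because the target values satisfy (5). Hence $g(S)=\frac12-\delta\Pi$. By (1) and the choice of $\omega'$, both margins equal $\frac\pi2w^*(a_{L-1}')+o(\omega')$, which is positive.

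All margins are now positive except that on $\{h\}$, which is zero. Lowering $w^*(h)$ by a sufficiently small amount makes them all positive.

*Step 1: the sizes of the weights.* Consider a neuron and a number $\gamma$ satisfying the hypothesis. Moving any weights equal to $\pm1$ slightly inwards, we may assume that all $|w(i)|<1$. The neuron passes every test, since a failed test would contribute at least $\frac1{12k}\cdot\frac12\cdot\frac14$ to the probability of a margin at most $\gamma$.

Item 1 forces $\theta=1$ and $w(h)<1/2$. Put $\tau=w(t)$ and $\beta=w(a_L')$. By Lemma 8,
$$0<\tau\le4^{1-4K}\beta,\qquad\beta\le1/16.$$
Item 2 and (4) give
$$\tfrac12-\tau<w(h)<\tfrac12,\qquad w(\bar t)>-2\tau.\tag{6}$$
The margin on $\{h\}$ is therefore less than $\tau$. Both conclusions of the theorem will follow once we prove that $\tau<e^{-k^m}$.

By (1) and (6), every good outcome of the balance test or the probe test satisfies
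$$|g(S)-\tfrac12|\le2\tau.\tag{7}$$
By Lemmas 8 and 10, every line in a pair has absolute weight at most $2w(a_{3K+4})\le4^{4-K}\le1/(4n)$. Let $\xi_1<\dots<\xi_{2K}$ be the numbers $q(p)$ of the probe pairs. The same lemmas show that $\xi_1>0$, that $\xi_{j+1}\ge4\xi_j$, and that every data pair has $q(p)\le2w(a_{K+2})\le\xi_1$.

*Step 2: every pair is nearly balanced.* Let $p=(i,i')$ maximise $\Delta=|w(i)+w(i')|$ over all pairs. To *balance* a pair is to replace its second weight by the negative of its first. This turns the sum on its two lines into $X(q)$, where $q$ is its number $q(\cdot)$, at a cost of at most $\Delta$ in total variation.

Choose two good outcomes of the balance test that differ only in the presence of $p$, and let $Y$ be the sum on their common pairs. By (2), (6) and (7), both $\mathbb E\operatorname{sgn}Y$ and $\mathbb E\operatorname{sgn}(Y+Z_i+Z_{i'})$ have absolute value at most $6\tau$.

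The law of $Y$ is within $n\Delta/2$ of a symmetric law. Hence
$$\big|\mathbb E\operatorname{sgn}(Y+X(q(p)))-\mathbb E\operatorname{sgn}Y\big|=q(p)\,\big|\Pr(Y=-1)-\Pr(Y=1)\big|\le\Delta/4.$$
On the other hand, $\mathbb E\operatorname{sgn}(Y+Z_i+Z_{i'})$ is a continuous piecewise linear function of $w(i')$ with slope at least $\Pr(Y+Z_i=0)\ge3/4$. Balancing $p$ therefore changes it by at least $3\Delta/4$. It follows that $\Delta/2\le12\tau$, that is, $\Delta\le24\tau$.

*Step 3: the neuron computes a product.* Using the neuron's own weights on $h$ and $G$, and independent variables $X(q_i)$, define
$$\Lambda(q_1,\dots,q_K)=\Pr\Big(Z_h+Z_G+\sum_iX(q_i)\ge1\Big)-\tfrac12.$$
This function is symmetric and affine in each argument. Let $\kappa$ be its coefficient of $q_1\cdots q_K$. The derivative of the law of $X(q)$ has masses $1,-2,1$, so $|\kappa|\le4^K$.

Suppose that $S$ consists of $h$, $G$ and at most $K$ pairs. By Step 2, $g(S)-\frac12$ differs by at most $24K\tau$ from $\Lambda$ evaluated at the numbers $q(p)$ of these pairs, padded with zeros. In particular, by (7), $|\Lambda|\le26K\tau$ at every good outcome of the probe test.

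We extend this estimate to all small arguments. Let $f$ be an affine function of one variable and let $q\in[0,\xi_1]$. For $j<j'$ we have $0\le\xi_j-q\le(\xi_{j'}-\xi_j)/3$, so
$$|f(q)|\le\tfrac43|f(\xi_j)|+\tfrac13|f(\xi_{j'})|.$$
Thus at most one $j$ satisfies $|f(\xi_j)|<|f(q)|/2$.

Now fix $q_1,\dots,q_{K-1}\in[0,\xi_1]$. In $\Lambda(q_1,\dots,q_{K-1},0)$, replace these arguments one at a time by numbers $\xi_j$ drawn uniformly without replacement. The probability that no replacement reduces $|\Lambda|$ by more than a factor of 2 is at least
$$\prod_{i=0}^{K-2}\Big(1-\frac1{2K-i}\Big)=\frac{K+1}{2K}>\frac12.$$
Some such sequence of replacements therefore ends at a good outcome of the probe test. Hence
$$|\Lambda(q_1,\dots,q_{K-1},0)|\le13K2^K\tau.$$

For $q\in[0,\xi_1]^K$ and $I\subseteq\{1,\dots,K\}$, let $q^I$ be $q$ with the coordinates outside $I$ set to zero. Then
$$\kappa q_1\cdots q_K=\sum_I(-1)^{K-|I|}\Lambda(q^I).$$
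We have just bounded each of the $2^K-1$ terms other than $\Lambda(q)$. Consequently, for every set $S$ arising in a product test,
$$\Big|g(S)-\tfrac12-\kappa\prod_{p\text{ in }S}q(p)\Big|\le(2^K-1)13K2^K\tau+24K\tau\le13K4^K\tau\le\frac\beta{8n}.\tag{8}$$

*Step 4: the equations hold approximately.* At a good outcome of a product test we have $g(S)\le g(S+a_L')<\frac12<g(S)+2\beta$. Thus (3) applies, and (1) gives $\beta/(4n)\le\frac12-g(S)\le2\beta$. By (8),
$$\frac\beta{8n}\le-\kappa\prod_{p\text{ in }S}q(p)\le3\beta.\tag{9}$$
For each equation of (5), choose two good outcomes that differ only in its sign. Both products are positive by (9). As every cell occurs in some equation, all cell values are well defined. The logarithm of the ratio of the two products is, up to sign, the left side of the chosen equation. Each left side in (5) thus has absolute value at most $\lambda=\ln(24n)$.

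Since $H^2=kI$, it follows that $|y_{i+1}-ky_i|\le(k+1)\lambda$. As $k\ge2$, this gives
$$y_{i+1}-3\lambda\ge k(y_i-3\lambda).$$
Lemma 8 gives $y_1\ge(K-1)\ln4\ge K+3\lambda$. Hence $y_{m+1}\ge Kk^m$.

One of the two good outcomes chosen for the equation containing $y_{m+1}$ uses the pair $p^-$ of that cell. Every $q(p)$ is at most $1/4$, so the product at this outcome is at most $4^{-K}e^{-Kk^m}$. By (9), $\beta\le8ne^{-Kk^m}$, and therefore $\tau<e^{-k^m}$. ∎

**Corollary 13** *For all sufficiently large $n$ and all $1/n\le\epsilon\le2^{-11}$, there is a task on $\{0,1\}^n$, realised by a neuron with threshold 1, such that every neuron with constant threshold satisfies the following, where $B=(1/\epsilon)^{n/3000}$.*

1. *If its error at length $T$ is at most $\epsilon$, then $T\ge2^B$.*
2. *If its margin is positive with probability at least $1-\epsilon$, then one of its weights has at least $B$ significant binary digits.*

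**Proof**: Let $k$ be the largest power of two not exceeding $1/(1024\epsilon)$. Then $2\le k\le n/1024$ and $k^{12}\ge2^{11}k>1/\epsilon$. Let $m$ be the largest multiple of $k$ not exceeding $n/200$. Then $m\ge n/250$, so $k^m\ge B$. Take the task of Theorem 12, padded with unused lines.

For the first statement put $\gamma=1/(4T)$. By Proposition 2, the probability of a margin at most $\gamma$ is at most $4\epsilon<1/(128k)$. Hence $T>e^{k^m}/4\ge2^B$. For the second put $\gamma=0$. The binary expansion of the weight given by the theorem begins with $0.0$ followed by at least $k^m$ ones. ∎

At $\epsilon=1/n$, Corollaries 4 and 13 show that the worst case length for a neuron with constant threshold on boolean inputs is
$$T=2^{2^{\Theta(n\log n)}}.$$
At this accuracy a weight can require $n^{\Omega(n)}$ bits, against $O(n\log n)$ for a threshold or sigmoidal unit. For fixed $\epsilon\le2^{-11}$ our bounds place $\log\log T$ between $\Omega(n)$ and $O(n\log n)$, and we do not know its exact order.

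## 5 Stream Lengths for General Circuits

The sample sizes of [13] depend only on the numbers of input and parameter connections, however complex the circuit. In that generality we now show that the factor $\ell!$ in Corollary 4 is necessary. A circuit reads only one bit of each parameter per cycle, so it cannot directly form the powers used in examples such as [10, Example 13]. We approximate those powers by multilinear polynomials. The underlying fact, that products of distinct linear forms in general position span all forms of low degree, is known (see [4]). We prove the version we need.

**Theorem 14** *For every $\ell\ge2$ there is a circuit with $\ell$ parameters and $n=O(\ell^2\log\ell)$ inputs, and a task on $\{0,\frac12,1\}^n$ that it realises, such that every choice of parameters has error at least $1/32$ at every length $T\le2^{\ell!}$.*

**Proof**: Introduce the finite differences
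$$u_j=\sum_{i=1}^j(-1)^{j-i}\binom{j-1}{i-1}w_i,\qquad\text{so that}\qquad w_i=\sum_{j=1}^i\binom{i-1}{j-1}u_j.$$
Fix $j<\ell$. On the subspace $V_j=\{u_{j+1}=\dots=u_\ell=0\}$, the weight $w_i$ is a polynomial in $i$ of degree at most $j-1$, whose coefficient of $i^{j-1}$ is $u_j/(j-1)!$. For any set $I$ of $j$ indices, Lagrange interpolation gives
$$u_j=(j-1)!\sum_{i\in I}\frac{w_i}{\prod_{i'\in I\setminus\{i\}}(i-i')}\qquad\text{on }V_j.$$
The denominators divide $\ell!$, and the absolute values of the coefficients sum to at most $\ell!$.

Put $d_j=\ell-j+1$ and $D=(\ell!)^\ell$. Starting from the constant 1, repeat the following $d_j$ times: multiply each monomial by the expression above, with $I$ chosen to avoid the variables in that monomial. Such an $I$ exists because the monomial has degree at most $\ell-j$. The result is a multilinear form $M_j(w)$ of degree $d_j$ that equals $u_j^{d_j}$ on $V_j$. Its coefficients are multiples of $1/D$, and their absolute values sum to at most $D$.

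In the coordinates $u$, every monomial of $M_j-u_j^{d_j}$ has degree $d_j\ge2$ and contains some $u_i$ with $i>j$. The absolute values of its coefficients sum to at most $D2^{\ell^2}$. Put $\rho=1/(4D2^{\ell^2})$. If all $|u_i|\le\rho$, then
$$|M_j-u_j^{d_j}|\le\tfrac14\max_{i>j}|u_i|.\tag{10}$$

Let $\phi_j=u_{j+1}-M_j$. We claim that if all $|u_i|\le\rho$ and all $|\phi_j|\le|u_\ell|/4$, then
$$|u_{j+1}-u_j^{d_j}|\le\tfrac12|u_{j+1}|\qquad(1\le j<\ell).\tag{11}$$
Indeed, if $|u_{j+1}|\ge\dots\ge|u_\ell|$, then (10) gives (11) for this $j$. Hence $|u_{j+1}|\le2|u_j|^{d_j}\le|u_j|$, and the claim follows by downward induction.

Now define multilinear polynomials in $w$ with integer coefficients by
$$p_0=1-\frac{2^\ell}\rho\sum_iw_i,\qquad p_\sigma=D\Big(u_\ell+4\sum_{j<\ell}\sigma_j\phi_j\Big),\quad\sigma\in\{\pm1\}^{\ell-1}.$$
On $[0,1]^\ell$, the inequality $p_0>0$ implies that all $|u_i|\le\rho$. Choose $N=O(\ell^2\log\ell)$ so that $2^{N-1}$ bounds $D$ and the absolute values of these polynomials on $\{0,1\}^\ell$.

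The circuit has $\ell$ boolean inputs that select one of the polynomials $p$. It has $N$ further inputs, held at $1/2$, whose bits form a uniform integer $U\in[0,2^N)$. On parameter bits $\alpha$ it outputs 1 exactly when $U<2^{N-1}+p(\alpha)$. Its output probability is $\frac12+2^{-N}p(w)$. The task selects $p_0$ with probability $1/2$ and otherwise a uniformly random $p_\sigma$, with label 1. (The labels can be balanced by adding an input that negates the output.)

To realise the task, solve $\phi_1=\dots=\phi_{\ell-1}=0$ near the origin. Each $M_j$ has degree at least 2, so the implicit function theorem gives a solution for every small $u_1>0$, with $u_j=O(u_1^2)$ for $j\ge2$. Then $w_i=u_1+O(u_1^2)\in(0,1)$ and $p_0>0$. By (11), $u_j>0$ implies $u_{j+1}>0$. Thus $p_\sigma=Du_\ell>0$ for all $\sigma$.

Conversely, suppose that $w$ has error less than $1/32$ at length $T$. By Proposition 2, the examples with margin at most $1/(4T)$ have probability less than $1/8$. Hence $p_0>0$, and for more than half of the $\sigma$ the margins for $p_\sigma$ and $p_{-\sigma}$ both exceed $1/(4T)$. For each such $\sigma$ we have $|\sum_j\sigma_j\phi_j|<u_\ell/4$, and averaging the two margins gives $u_\ell>1/(4T)$. The pairing principle now gives $|\phi_j|<u_\ell/4$ for all $j$.

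By (11), $2|u_{j+1}|\le(2|u_j|)^{d_j}$. Since $d_1\cdots d_{\ell-1}=\ell!$, we obtain
$$\frac1{2T}<2u_\ell\le(2\rho)^{\ell!}\le4^{-\ell!},$$
and so $T>2^{\ell!}$. ∎

Together with Corollary 4, this determines the worst case over circuits of unrestricted size with $\ell$ parameters and at most $\ell^3$ inputs, and over the tasks they realise with input values in $\{0,\frac12,1\}$. For every fixed error $0<\epsilon<1/32$, the length required satisfies $\log_2\log_2T=\ell\log_2\ell+O(\ell)$.
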